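# A fragmentation threshold for minimizing equilibria of strongly attractive quadratic mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quadratic mean field game on $\mathbb R^d$ with reward $g\,m^\alpha$, where $g$ is large and $0<\alpha<2/d$, the agents gather into a soliton. The Gaussian ansatz of Ullmo, Swiecicki and Gobron describes this stage as a uniform contraction of the population, for every such $\alpha$. We show that the mechanism changes at $\alpha=1/d$.

Our results concern the equilibria that minimize the potential of the game, for bounded initial densities of finite variance, in the limit $g\to\infty$ on the time scale of formation. If $\alpha<1/d$, every such density, Gaussian or not, breaks at once into solitons. Their number diverges as the rescaled time $s$ tends to $0$, and their typical mass is of order $s^{d(2-\alpha d)/(2-2\alpha d)}$. If $\alpha\ge1/d$, no soliton of positive mass appears before an explicit waiting time, and the uniform density on a ball attains this bound. For the uniform density on an interval and every $\alpha<1$, we determine the limit exactly: it is an infinite dyadic cascade of mergers.

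## I. Introduction

Mean field games, introduced by Lasry and Lions [3] and by Huang, Malhamé and Caines [4], describe many agents who each optimize against the density of the others. When the control cost is quadratic, their equations form a nonlinear Schrödinger equation in imaginary time. Swiecicki, Gobron and Ullmo [1,2] used this connection to describe strong attraction in three stages. The population forms a soliton, the soliton moves as a classical particle, and it relaxes near the final time.

For the first stage they use a Gaussian ansatz. It predicts that a wide cloud keeps its shape and contracts at constant speed. With a reward $g\,m^\alpha$ in dimension $d$, the only threshold it detects is $\alpha=2/d$. They also discuss well separated bumps, which form local solitons and then merge. For less structured densities they expect local solitons as well, and leave their distribution open [1, Sec. V C].

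Rigorous work on attractive games has mostly addressed other questions. Cirant and Tonon [5] construct equilibria on the torus by minimization when $\alpha<2/d$. Cirant and Ghilli [6] study existence for larger $\alpha$. Cesaroni and Cirant [7] prove concentration of stationary states, and examples of non-uniqueness appear in [5,8]. The closest dynamical result comes from another field. In a study of the stochastic heat equation, Tsai [9] obtains the case $d=\alpha=1$ of the action (3.1) below. He minimizes it when finitely many point masses are brought to one point.

The aim of this paper is to determine how far the picture of a uniform contraction extends, for minimizing equilibria and $g\to\infty$. We prove a lower bound on the time at which a soliton of a given mass can be present. For $\alpha\ge1/d$ the bound is attained, constant included, by the uniform contraction of a ball. For $\alpha<1/d$ and small masses it is attained up to constants by every bounded initial density of finite variance. In that range the whole population sits in solitons at every positive time, and no Gaussian approximates it in the early stage. With radial data and $d\ge2$, rotational symmetry is then broken. The main example of [1], $d=\alpha=1$, lies exactly on the threshold. To our knowledge this threshold has not been identified before.

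Several of our tools come from branched transport. Static limits to energies of the form $\sum_iH(\rho_i)$ are studied by Monteil and Pegon [10]. Subsystems, the absence of loops and equipartition of energy are used in a model of superconductors by Conti, Goldman, Otto and Serfaty [11] and by Goldman [12]. Goldman proves that a dyadic tree is optimal when the energy counts the atoms, and his theorem is the model for Section VI B. In [11,12], finite energy already forces the measures to be atomic. Here diffuse measures have finite action too, and the threshold comes from their competition with atomic ones.

Section II presents the game and Section III its strong interaction limit. Section IV proves the lower bound and Section V the fragmentation. Section VI solves two cases exactly, one on each side of the threshold. The more technical proofs are in the appendices.

## II. The game and its solitons

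### A. Minimizing equilibria

We take the model of [1] in units where $\mu=\sigma=1$. An agent follows $dX_t=a_t\,dt+dW_t$ in $\mathbb R^d$ and minimizes
$$
\mathbb E\Big[\int_0^T\Big(\tfrac12|a_t|^2-U_0(X_t)-g\,m_t(X_t)^\alpha\Big)dt+c_T(X_T)\Big],\tag{2.1}
$$
where $m_t$ is the density of agents. **The following assumptions hold throughout, and only $g$ varies.**

- $0<\alpha<2/d$ and $T>0$.
- The initial probability density $m_0$ is bounded and has a finite second moment. We take its mean as origin and write $\Sigma_0^2=\int|x|^2m_0$.
- The functions $-U_0$ and $c_T$ are continuous, bounded below and of at most quadratic growth.

A pair $(m,a)$ is *admissible* if $m$ is a weakly continuous curve of probability measures starting from $m_0$, with $\partial_tm+\nabla\cdot(am)=\frac12\Delta m$ and $\iint|a|^2m<\infty$. It is an *equilibrium* if, when the density in (2.1) is frozen at $m$, no admissible pair has a lower cost. Put
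$$
D(m)=\tfrac12\int|\nabla\sqrt m|^2,\qquad F(m)=\frac1{1+\alpha}\int m^{1+\alpha},\qquad H(m)=\int m\log m .
$$
The potential of the game is
$$
J_g(m,a)=\iint\big(\tfrac12|a|^2-U_0\big)m-g\int_0^TF(m_t)\,dt+\int c_T\,m_T .\tag{2.2}
$$
Up to sign and boundary terms, this is the action on which the variational method of [1] is based. It has minimizers, and they are equilibria (Appendix A). We call them *minimizing equilibria*. We make no claim about other equilibria.

We use a standard entropy identity ([13, §7.4], with the chain rule of [14, Ch. 10]). For an admissible pair, each $m_t$ has a density of finite entropy and $\int_0^TD(m_t)\,dt<\infty$. The velocity $w=a-\nabla m/(2m)$ satisfies $\partial_tm+\nabla\cdot(wm)=0$, and
$$
\tfrac12\iint|a|^2m=\tfrac12\iint|w|^2m+\int_0^TD(m_t)\,dt+\tfrac12\big[H(m_T)-H(m_0)\big].
$$
With $\mathcal E_g=D-gF$, this gives
$$
J_g=\tfrac12\iint|w|^2m+\int_0^T\mathcal E_g(m_t)\,dt+R,\tag{2.3}
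$$
where $R$ collects the terms in $H$, $U_0$ and $c_T$. Comparison with a Gaussian gives $H(m)\ge-C-\frac d2\log\int|x|^2m$. Moreover $\int|x|^2m_T\le2\Sigma_0^2+2T\iint|w|^2m$. Hence, with $C$ independent of $g$,
$$
R\ge-C-C\log\Big(1+\iint|w|^2m\Big).\tag{2.4}
$$

### B. Solitons and their scales

The following facts are classical [15,16]. Among densities of mass one, $\mathcal E_1$ has a minimum $-e<0$. It is attained exactly at the translates of a smooth, radial, exponentially decaying density $Q$. Every minimizing sequence converges to $Q$ in $L^1$ after translations. We also use the Gagliardo–Nirenberg inequality
$$
\int m^{1+2/d}\le C\,D(m)\qquad\text{for }\int m\le1 .\tag{2.5}
$$

Write $Q_\lambda(x)=\lambda^{-d}Q(x/\lambda)$ and
$$
\beta=\frac{\alpha}{2-\alpha d},\qquad p=1+2\beta,\qquad \varepsilon=g^{-1/(2-\alpha d)},\qquad v_g=\frac{\sqrt{2e}}{\varepsilon}.
$$
By scaling, the soliton of mass $\rho$ is $\rho\,Q_{\varepsilon\rho^{-\beta}}$, and
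$$
\min_{\int m=\rho}\mathcal E_g(m)=-\tfrac12v_g^2\,\rho^{\,p}.\tag{2.6}
$$

A heuristic argument suggests what to expect. A group of mass $\rho$ initially occupies a region of size $\rho^{1/d}$. Its binding energy pays for a speed $v_g\rho^\beta$. It can therefore condense in a time of order $\rho^\theta/v_g$, where
$$
\theta=\frac1d-\beta=\frac{2(1-\alpha d)}{d(2-\alpha d)}.\tag{2.7}
$$
Small groups condense first exactly when $\alpha<1/d$. The rest of the paper makes this precise.

## III. The strong interaction limit

### A. An action for clusters

We rescale time by $s=v_gt$. A *plan* is a random, locally absolutely continuous path $(X_s)_{s\ge0}$ such that $X_0$ has density $m_0$. We write $\nu_s$ for the law of $X_s$ and define
$$
\mathcal A(X)=\frac12\int_0^\infty\Big(\mathbb E|\dot X_s|^2+1-N(\nu_s)\Big)ds,\qquad N(\nu)=\sum_x\nu(\{x\})^p .\tag{3.1}
$$
We call $\mathbb E\int|\dot X|^2$ the kinetic energy, and call a plan *optimal* if it minimizes $\mathcal A$. The functional $N$ is translation invariant and superadditive on positive measures. It is additive on measures that have no common atom.

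**Theorem 1.** *Optimal plans exist, and*
$$
\min J_g=-\tfrac12v_g^2T+v_g\min\mathcal A+o(v_g)\qquad(g\to\infty).
$$
*Every sequence of minimizing equilibria $m^g$ with $g\to\infty$ has a subsequence along which the following holds for some optimal plan.*

1. *For every $s\ge0$, $m^g_{s/v_g}$ converges weakly to $\nu_s$.*
2. *For almost every $s$, each atom of $\nu_s$ is a soliton. More precisely, if $\nu_s(\{x\})=\rho>0$, there are $x_g\to x$ and $\ell_g\to0$ such that*
$$
\big\|m^g_{s/v_g}\mathbf 1_{B(x,\ell_g)}-\rho\,Q_{\varepsilon\rho^{-\beta}}(\cdot-x_g)\big\|_{L^1}\to0 .
$$

The proof is in Appendix B. In the rest of the main text, both $s$ and $t$ denote rescaled times.

The scenario of [1], with the exact soliton energy in place of its Gaussian estimate, is the *uniform contraction*
$$
X_s=(1-s/\Sigma_0)_+\,X_0 .\tag{3.2}
$$
It has no atom before time $\Sigma_0$, and its action is $\Sigma_0$.

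### B. Two properties of optimal plans

Replacing $X_s$ by $X_{s/k}$ divides the kinetic energy by $k$ and multiplies $\int(1-N)$ by $k$. An optimal plan therefore satisfies
$$
\mathbb E\int_0^\infty|\dot X_s|^2ds=\int_0^\infty\big(1-N(\nu_s)\big)ds=\min\mathcal A\le\Sigma_0 .\tag{3.3}
$$
The second property is that clusters never split.

**Lemma 2.** *Let $X$ be optimal, and suppose that $A=\{X_s=x\}$ has probability $\rho>0$. Then, on $A$, the path $(X_t)_{t\ge s}$ is almost surely equal to one deterministic path.*

*Proof.* Draw a path $b$ from the law of $X$ given $A$. Let $X^b$ be the plan in which all the agents of $A$ follow $b$ after time $s$, and nothing else changes. Averaged over $b$, its kinetic energy equals that of $X$.

Fix $t>s$ and write $\nu_t=\nu'+\rho\eta$, where $\eta$ is the law of $X_t$ given $A$. The law of $X^b_t$ is $\nu'+\rho\delta_{b_t}$. The function
$$
h_y(r)=\big(\nu'(\{y\})+\rho r\big)^p-\nu'(\{y\})^p
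$$
is strictly convex, with $h_y(0)=0<h_y(1)$. Hence
$$
N(\nu_t)-N(\nu')=\sum_yh_y\big(\eta(\{y\})\big)\le\int h_y(1)\,\eta(dy),
$$
with equality only if $\eta$ is a Dirac mass. The right side is the average over $b$ of $N(\nu'+\rho\delta_{b_t})-N(\nu')$. By optimality, $\eta$ is a Dirac mass for almost every $t>s$. Continuity of the paths gives the claim. ∎

## IV. Formation of solitons I: a lower bound on the time

Let $\omega_d$ be the volume of the unit ball, and set
$$
s_0=\sqrt{\frac d{d+2}}\;\big(\omega_d\|m_0\|_\infty\big)^{-1/d}.
$$
Among densities of mass $\rho$ bounded by $\|m_0\|_\infty$, the second moment about a point is smallest for the one that fills a ball centred there. Thus
$$
\mathbb E\big[|X_0-y|^2;A\big]\ge s_0^2\,\rho^{1+2/d}\qquad\text{if }\mathbb P(A)=\rho,\ y\in\mathbb R^d .\tag{4.1}
$$
In particular $s_0\le\Sigma_0$, with equality when $m_0$ is uniform on a ball.

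**Theorem 3.** *In an optimal plan, every atom of $\nu_s$ has a mass $\rho$ that satisfies*
$$
s\ \ge\ s_0\,\rho^{\theta}.\tag{4.2}
$$
*Consequently:*

- *if $\alpha<1/d$, all atoms of $\nu_s$ have mass at most $(s/s_0)^{1/\theta}$;*
- *if $\alpha\ge1/d$, $\nu_s$ has no atom for $s<s_0$;*
- *if $\alpha>1/d$, all atoms of $\nu_s$ have mass at least $(s_0/s)^{1/|\theta|}$.*

*Proof.* We slow down the internal motion of the group that forms the atom.

Since $m_0$ has no atom, $s>0$. Let $A=\{X_s=x\}$ have probability $\rho$. On $A$, write $X_t=b_t+\xi_t$ with $b_t=\mathbb E[X_t\mid A]$. By Lemma 2, $\xi_t=0$ for $t\ge s$. The kinetic energy on $A$ is
$$
\rho\int_0^\infty|\dot b_t|^2dt+K,\qquad K=\int_0^s\mathbb E\big[|\dot\xi_t|^2;A\big]dt .
$$
Split $\nu_t=\nu^A_t+\nu'_t$ into the contributions of $A$ and of its complement. For $t\le s$, Lemma 2 applied at time $t$ shows that these two measures have no common atom. Therefore
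$$
N(\nu_t)=N(\nu'_t)+N(\nu_t^A)\quad(t\le s),\qquad N(\nu_t)\le N(\nu'_t)+\nu_t(\{b_t\})^p\quad(t>s).
$$

For $k>1$, replace $X_t$ on $A$ by $b_t+\xi_{t/k}$. This lowers the kinetic energy by $(1-1/k)K$ and changes nothing after time $ks$. By superadditivity and translation invariance, the new marginals $\tilde\nu_t$ satisfy
$$
\int_0^{ks}N(\tilde\nu_t)\,dt\ge\int_0^{ks}N(\nu'_t)\,dt+k\int_0^sN(\nu^A_t)\,dt .
$$
Optimality then gives
$$
(1-1/k)K\le\int_s^{ks}\nu_t(\{b_t\})^p\,dt .
$$
Weak continuity of $\nu_t$ and continuity of $b_t$ imply $\limsup_{t\downarrow s}\nu_t(\{b_t\})\le\rho$. Dividing by $k-1$ and letting $k\downarrow1$, we get $K\le s\rho^p$.

Finally, (4.1) and the Cauchy–Schwarz inequality yield
$$
s_0^2\rho^{1+2/d}\le\mathbb E\big[|\xi_0|^2;A\big]\le sK\le s^2\rho^p .
$$
Since $1+2/d-p=2\theta$, this is (4.2). ∎

## V. Formation of solitons II: fragmentation

### A. The coarsening law

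For $\alpha<1/d$, Theorem 3 allows small solitons to form early. We now show that they must. Let $\rho_s=\nu_s(\{X_s\})$ be the mass of the cluster that contains a given agent. It is zero if the agent belongs to no cluster.

**Theorem 4.** *Let $\alpha<1/d$ and let $X$ be optimal. Then $\nu_s$ is purely atomic for every $s>0$, with at least $(s_0/s)^{1/\theta}$ atoms. There is a constant $C=C(d,\alpha)$ such that, for $0<s\le\Sigma_0$ and $0<\delta\le1$,*
$$
\mathbb P\Big[\Big(\frac{\delta s}{\Sigma_0}\Big)^{1/\theta}<\rho_s\le\Big(\frac s{s_0}\Big)^{1/\theta}\Big]\ \ge\ 1-C\,\delta^{2d/(d+2)} .\tag{5.1}
$$

Thus the typical agent belongs to a cluster of mass of order $s^{1/\theta}$, where
$$
\frac1\theta=\frac{d(2-\alpha d)}{2-2\alpha d}.
$$

*Proof.* Fix $s>0$ and $0<r\le1$. Let $B=\{\rho_s\le r\}$ and $b=\mathbb P(B)$, and assume $b>0$. We bound $b$ by regrouping the agents of $B$ during $[0,s]$.

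*What these agents gain in the optimal plan.* By Lemma 2, a cluster at a time $t\le s$ is contained in a cluster at time $s$. So it is either disjoint from $B$, or contained in $B$ and of mass at most $r$. If $\nu'_t$ is the contribution of the complement of $B$, then
$$
N(\nu_t)\le N(\nu'_t)+r^{p-1}b\qquad(t\le s).\tag{5.2}
$$

*Choice of groups.* Let $\pi$, of mass $b$, be an optimal coupling for the quadratic cost between the laws of $X_0$ and $X_s$ restricted to $B$. The kinetic energy spent on $B$ during $[0,s]$ is at least $s^{-1}\int|y-x|^2d\pi$.

The support of $\pi$ is monotone, that is, $(x-x')\cdot(y-y')\ge0$ for any two of its points [14, Ch. 6]. As in Minty's parametrization, this gives
$$
|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2 .
$$
Tile $\mathbb R^d$ by cubes of side $\ell=sr^\beta$, and group the pairs $(x,y)$ by the cube that contains $x+y$. Let $b_j$ be the mass of group $j$ and $(\bar x_j,\bar y_j)$ its barycentre. Within a group,
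$$
|x-\bar x_j|^2+|y-\bar y_j|^2\le d\,\ell^2 .
$$

*The competitor.* Send a pair of group $j$ along the path
$$
\Big(1-\frac ts\Big)\bar x_j+\frac ts\,\bar y_j+\Big(1-\frac{3t}s\Big)_+(x-\bar x_j)+\Big(\frac{3t}s-2\Big)_+(y-\bar y_j),\qquad 0\le t\le s .
$$
After time $s$, continue with the law of the original path given $B$ and $X_s=y$. The action after time $s$ is unchanged.

The cross terms in the kinetic energy vanish after averaging over each group. The kinetic energy therefore increases by at most $3d\,\ell^2b/s$. Each group occupies a single point during $[s/3,2s/3]$. By (5.2), superadditivity and optimality,
$$
\frac s3\sum_jb_j^p\le\frac{3d\,\ell^2b}s+s\,r^{p-1}b .
$$
Since $\ell^2=s^2r^{p-1}$, this reads
$$
\sum_jb_j^p\le(9d+3)\,r^{p-1}b .\tag{5.3}
$$

*Counting the groups.* By (3.3), both $X_0$ and $X_s$ have $L^2$ norm at most $L=\Sigma_0+\sqrt{s\Sigma_0}$. Hence $\int|x+y|^2d\pi\le4L^2$, and pairs of total mass at least $b/2$ satisfy $|x+y|\le L\sqrt{8/b}$. These pairs belong to at most
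$$
n\le C+C\big(L/(\ell\sqrt b)\big)^d
$$
groups. Hölder's inequality gives $(b/2)^p\le n^{p-1}\sum_jb_j^p$, so $b\le Cnr$ by (5.3). Since $r/\ell^d=(r^\theta/s)^d$, we conclude that
$$
\mathbb P(\rho_s\le r)\le Cr+C\big(Lr^\theta/s\big)^{2d/(d+2)} .\tag{5.4}
$$

As $\theta>0$, letting $r\to0$ shows that $\nu_s$ is purely atomic. Theorem 3 gives the upper bound on $\rho_s$, and hence the number of atoms. For $s\le\Sigma_0$, take $r=(\delta s/\Sigma_0)^{1/\theta}$ in (5.4). Then $L\le2\Sigma_0$, and $r\le\delta^{2d/(d+2)}$ because $1/\theta>d$. This proves (5.1). ∎

### B. Consequences for the game

**Corollary 5.** *Let $\alpha<1/d$.*

1. *For each $0<s<s_0$ and any minimizing equilibria $m^g$, the Lévy–Prokhorov distance from $m^g_{s/v_g}$ to the set of all Gaussian laws stays bounded away from zero as $g\to\infty$.*
2. *Suppose that $d\ge2$ and that $m_0$, $U_0$ and $c_T$ are radial. For all large $g$, no minimizing equilibrium is radial, and the game has a continuum of equilibria.*

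*Proof.* By Theorems 1 and 4, every limit point of $m^g_{s/v_g}$ is purely atomic with at least two atoms. A weak limit of Gaussian laws is a possibly degenerate Gaussian, so it is either a Dirac mass or has no atom. This proves the first claim.

For $d\ge2$, the only purely atomic probability measure invariant under rotations is $\delta_0$. There is therefore no sequence of radial minimizers with $g\to\infty$. The rotations of a non-radial minimizer form a continuum of minimizers. ∎

Both statements apply when $m_0$ is itself a radial Gaussian.

## VI. Exactly solvable cases

### A. Uniform density on a ball, $\alpha\ge1/d$

**Theorem 6.** *Let $1/d\le\alpha<2/d$, and let $m_0$ be uniform on a ball. The only optimal plan is the uniform contraction (3.2). In particular, (4.2) is an equality at $s=s_0=\Sigma_0$.*

*Proof.* By Theorem 3, $N(\nu_s)=0$ for $s<s_0$. Since $s_0=\Sigma_0$, (3.3) forces $\min\mathcal A=s_0$ and $N(\nu_s)=1$ for almost every $s>s_0$. By continuity, $X_{s_0}$ is a deterministic point $x$. Using (3.3) again,
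$$
s_0=\mathbb E\int_0^\infty|\dot X_s|^2ds\ge\frac{\mathbb E|X_0-x|^2}{s_0}=s_0+\frac{|x|^2}{s_0}.
$$
So $x=0$, and the agents move at constant velocity until time $s_0$ and then stop. ∎

With Theorem 4, this shows that uniform contraction is optimal for some bounded initial density of finite variance if and only if $\alpha\ge1/d$.

Even in that range, it is not optimal when $m_0$ has unbounded support. Indeed, let the agents with $|X_0|>L$, of mass $b>0$, move at half speed in (3.2). The kinetic energy drops by at least $bL^2/(2\Sigma_0)$, while $\int(1-N)$ rises by at most $pb\Sigma_0$. The action decreases once $L^2>2p\Sigma_0^2$.

### B. Uniform density on an interval, $\alpha<1$

Let $d=1$ and $0<\alpha<1$, so that $p=\frac{2+\alpha}{2-\alpha}\in(1,3)$ and $\theta=\frac{3-p}2$. Define
$$
q=\frac{p+3}2,\qquad \tau=\frac1{4\sqrt{1-2^{1-p}}},\qquad \tau_k=2^{-k\theta}\tau,\qquad \mathcal A_*=\frac{\sqrt{1-2^{1-p}}}{4(1-2^{1-q})}.
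$$
With independent uniform signs $\zeta_k=\pm1$, consider the plan
$$
X^*_s=\sum_{k\ge0}\zeta_k\,2^{-k-2}\,(1-s/\tau_k)_+ .\tag{6.1}
$$
Its initial law is uniform on $[-\frac12,\frac12]$. For $\tau_k\le s<\tau_{k-1}$ it consists of $2^k$ atoms of mass $2^{-k}$, which merge in pairs at time $\tau_{k-1}$. After time $\tau$ a single atom remains. Its action is
$$
\frac12\sum_{k\ge0}\Big(\frac{4^{-k-2}}{\tau_k}+\tau_k\,2^{-k(p-1)}(1-2^{1-p})\Big)=\mathcal A_* ,\tag{6.2}
$$
and each of the two series sums to $\mathcal A_*$.

**Theorem 7.** *Let $d=1$, $0<\alpha<1$, and let $m_0$ be uniform on $[-\frac12,\frac12]$. Then $\min\mathcal A=\mathcal A_*$, and every optimal plan has the marginals of (6.1). Hence, for any minimizing equilibria and every $s\ge0$, $m^g_{s/v_g}$ converges weakly to the law of $X^*_s$ as $g\to\infty$.*

The proof compares every possible merger with that of two equal masses. It uses the function
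$$
f_s(\rho)=\frac{\rho^3}{24s}+\frac s2\,\rho^p-\mathcal A_*\rho^q
$$
and the following inequality, proved in Appendix C.

**Lemma 8.** *Let $s>0$ and $0<\rho\le1$. Let $(\rho_i)$ be an at most countable, possibly empty, family of positive numbers with $\sum\rho_i\le\rho$. Put $\Delta=\rho^q-\sum\rho_i^q$.*

(a) *We have $f_s(\rho)\ge\sum f_s(\rho_i)$. Equality holds only if the family is $(\rho)$, or if it is $(\rho/2,\rho/2)$ and $s=\tau\rho^\theta$.*

(b) *For every $s_1>0$ there is $\eta>0$ such that $f_s(\rho)-\sum f_s(\rho_i)\ge\eta\Delta$ whenever $s\ge s_1$ and $\Delta<\eta$.*

*Proof of Theorem 7.* Take an optimal plan and replace $X_s$ by the nondecreasing function of $\omega\in(-\frac12,\frac12)$ whose law is $\nu_s$. In one dimension this rearrangement does not increase any distance $\|X_s-X_t\|_{L^2}$. It therefore gives an optimal plan with the same marginals, and $X_0(\omega)=\omega$.

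*Blocks.* The atoms of $\nu_s$ correspond to disjoint open intervals on which $X_s$ is constant. We call them blocks. By Lemma 2, each block is contained in a block at every later time. For $n>1$, let $N_n(s)$ be the sum of the $n$-th powers of the lengths of the blocks.

These functions are nondecreasing and vanish at $0$. They are right-continuous, because if $X_t$ is constant on an interval for all $t>s$, then so is $X_s$. They tend to $1$ at infinity, because the action is finite.

*A lower bound on the action.* Let $\Pi_s$ be the orthogonal projection of $L^2$ onto the functions that are constant on each block of time $s$. These projections decrease with $s$, and
$$
\Pi_sX_s=X_s,\qquad\|X_0-\Pi_sX_0\|^2=N_3(s)/12 .
$$
For times $t_0<t_1<\dots<t_l$, the projections $P_j=\Pi_{t_{j-1}}-\Pi_{t_j}$ are mutually orthogonal, and $P_jX_{t_j}=0$. Thus
$$
\int_0^\infty\|\dot X_s\|^2ds\ge\sum_j\int_0^{t_j}\|P_j\dot X_s\|^2ds\ge\sum_j\frac{\|P_jX_0\|^2}{t_j}=\sum_j\frac{N_3(t_j)-N_3(t_{j-1})}{12\,t_j}.\tag{6.3}
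$$
Refining the subdivision bounds the kinetic energy below by $\int dN_3/(12s)$. Also $\int(1-N_p)\,ds=\int s\,dN_p$ and $\int dN_q=1$. Hence
$$
\mathcal A(X)\ge\mathcal A_*+\Lambda\big((0,\infty)\big),\qquad\Lambda=\frac{dN_3}{24s}+\frac s2\,dN_p-\mathcal A_*\,dN_q .
$$

In a Riemann–Stieltjes sum for $\Lambda$, evaluated at right endpoints, the term of an interval $(s,t]$ is
$$
\sum_I\Big(f_t(|I|)-\sum_{I'\subset I}f_t(|I'|)\Big),\tag{6.4}
$$
where $I$ runs over the blocks of time $t$ and $I'$ over those of time $s$. Lemma 8(a) shows that $\Lambda\ge0$. Together with (6.2), this gives $\min\mathcal A=\mathcal A_*$ and $\Lambda=0$.

*The case of equality.* Fix $s_1>0$. By (6.4) and Lemma 8(b), we have $\Lambda\ge\eta\,dN_q$ on every interval $(s,t]\subset(s_1,\infty)$ on which $N_q$ increases by less than $\eta$. So $N_q$ does not increase at all on such an interval. It follows that $N_q$ is a step function with finitely many jumps in $(s_1,\infty)$.

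The blocks do not change between jumps. At a jump time $t$ we have $\Lambda(\{t\})=0$. By Lemma 8(a), each new block is then the union of two equal blocks, and its length $\rho$ satisfies $t=\tau\rho^\theta$.

Every block is created at some jump, since $N_q(0+)=0$. After the last jump the only block is the whole interval. By induction, the blocks for $\tau_k\le s<\tau_{k-1}$ are the dyadic intervals of length $2^{-k}$.

Now apply (6.3) to the projections $\Pi_{\tau_{k+1}}-\Pi_{\tau_k}$, $k\ge0$. Together with the projection onto constants, they sum to the identity. The $k$-th component of $X_0$ is $2^{-k-2}\zeta_k$, where $\zeta_k$ equals $-1$ on the left half and $+1$ on the right half of each dyadic interval of length $2^{-k}$. By (3.3) and (6.2), equality holds in (6.3). So the mean is constant, and the $k$-th component decreases linearly to zero at time $\tau_k$ and stays there. This is (6.1). ∎

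The difference from uniform contraction is not a bounded correction. For this density, (3.2) has action and duration $1/\sqrt{12}$ for every $\alpha$. As $\alpha\to0$, the true action and duration behave as
$$
\mathcal A_*\sim\tfrac12\sqrt{\alpha\log2},\qquad\tau\sim\frac1{4\sqrt{\alpha\log2}} .
$$

## VII. Conclusion

For minimizing equilibria in the strong interaction limit, the range $0<\alpha<2/d$ splits in two. For $\alpha\ge1/d$ there is a waiting time, and the uniform contraction proposed in [1] is exact for a ball. For $\alpha<1/d$ the Gaussian description cannot be repaired by any choice of its parameters. The population fragments immediately, and the final soliton is built by successive mergers, with the coarsening law (5.1).

These results take $g\to\infty$ first. They give no rate in $g$, and they do not see structures whose mass vanishes in that limit. The exact pattern of mergers for $d\ge2$, and for non-uniform densities, remains open.

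## Appendix A: Existence of minimizing equilibria

The argument is the standard one; see [5] for the torus. Fix $g$. By (2.5) and interpolation, $gF(m)\le\frac12D(m)+C_g$. Then (2.3) and (2.4) bound $\iint|w|^2m$ and $\int D$ along a minimizing sequence, and hence also $\iint|a|^2m$.

The curves have bounded second moments and are equicontinuous in the Wasserstein distance. A subsequence therefore converges weakly at every time, and the fluxes $am$ converge weakly as measures.

Since $\|\nabla m\|_{L^1}\le C\,D(m)^{1/2}$, mollification upgrades the convergence of $m$ to $L^1([0,T]\times\mathbb R^d)$. By (2.5) and interpolation it holds in $L^{1+\alpha}$, so the interaction term converges. The other terms of $J_g$ are lower semicontinuous, and the limit is a minimizer.

Let $(m,a)$ be a minimizer, and let $\mathcal C$ be the cost (2.1) with the density frozen at $m$. Convexity gives $F(m')\ge F(m)+\int m^\alpha(m'-m)$. For every admissible $(m',a')$ we obtain
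$$
\mathcal C(m',a')-\mathcal C(m,a)\ge J_g(m',a')-J_g(m,a)\ge0 .
$$
So $(m,a)$ is an equilibrium.

## Appendix B: Proof of Theorem 1

Put $N_g=-2\mathcal E_g/v_g^2$, with $N_g=-\infty$ where $D=\infty$. By (2.6), $N_g\le1$ on probability densities. With $K=v_g^{-1}\iint|w|^2m$, equation (2.3) becomes
$$
\frac{J_g+\frac12v_g^2T}{v_g}=\frac K2+\frac12\int_0^{v_gT}\big(1-N_g(m_{s/v_g})\big)ds+\frac R{v_g}.\tag{B.1}
$$

### The energy at a fixed time

We first show that, if densities $m^g$ of mass at most one converge weakly to $\nu$, then
$$
\limsup_{g\to\infty}N_g(m^g)\le N(\nu).\tag{B.2}
$$
Fix $0<\kappa<1$ and a smooth $\chi$ supported in $[0,1]^d$, with $0\le\chi\le1$ and $\int\chi^{2+2\alpha}\ge\kappa$. Let $\chi_z(x)=\chi((x-z)/\ell)$. The cross term in $D(\chi_z^2m)$ integrates to zero in $z$, so
$$
\ell^{-d}\int D(\chi_z^2m)\,dz\le D(m)+C\ell^{-2},\qquad\ell^{-d}\int F(\chi_z^2m)\,dz\ge\kappa F(m).
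$$
Apply (2.6), with coupling $g/\kappa$, to each $\chi_z^2m$. This gives
$$
N_g(m)\le\kappa^{-2/(2-\alpha d)}\,\ell^{-d}\int m\big(z+[0,\ell]^d\big)^p\,dz+\frac C{\ell^2v_g^2}.
$$
The functions $z\mapsto m^g(z+[0,\ell]^d)$ are bounded by one. They converge almost everywhere, and in $L^1$ by Scheffé's lemma, so the integral converges. Its limit satisfies
$$
\ell^{-d}\int\nu\big(z+[0,\ell]^d\big)^pdz\le\int\nu\big(x+[-\ell,\ell]^d\big)^{p-1}\nu(dx).
$$
The right side tends to $N(\nu)$ as $\ell\to0$. Letting $\kappa\to1$ proves (B.2).

### Upper bound

We show that the minimum of (B.1) has upper limit at most $\mathcal A(X)$, for every plan $X$ of finite action.

*Reduction to plans that stop at one point.* Let $X'$ be an independent copy of $X$, and put $Y=X-X'$. If $\rho$ is the largest atomic mass of $\nu_s$, then
$$
\mathbb P(Y_s\ne0)\le1-\rho^2\le C(1-\rho^{p-1})\le C\big(1-N(\nu_s)\big).
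$$
This is integrable in $s$, so $Y$ almost surely vanishes at arbitrarily large times. Hence
$$
|Y_s|\le\tfrac12\int_s^\infty\big(|\dot Y|^2+\mathbf 1_{Y\ne0}\big),
$$
and $\mathbb E|Y_s|\to0$.

For large $s_1$ there is thus a point $x_*$ such that $r=|X_{s_1}-x_*|$ has small mean. After time $s_1$, send each agent straight to $x_*$ at speed $\max(1,r/L)$. All of them arrive by time $S=s_1+L$. Since $1-N$ is at most $p$ times the mass still travelling, this stage costs at most $\frac12\mathbb E[(1+p)r+r^2/L]$. Take $s_1$ large, then $L$ large. At an arbitrarily small cost, we may therefore assume that $X_s=x_*$ for $s\ge S$.

*Giving each cluster a profile.* Let $\lambda(s,x)\ge1$ be smooth and equal to $1$ outside a compact subset of $(0,S)\times\mathbb R^d$. Let $Z$ have density $Q$ and be independent of $X$. Denote by $n_s$ the density of
$$
X^\varepsilon_s=X_s+\varepsilon\lambda(s,X_s)Z .
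$$
The kinetic energy of $X^\varepsilon$ tends to that of $X$. It bounds the kinetic energy of the field $\mathbb E[\dot X_s^\varepsilon\mid X_s^\varepsilon]$, which transports $n_s$.

The functional $D$ is convex and $F$ is superadditive. With $\rho_s=\nu_s(\{X_s\})$ and $\lambda=\lambda(s,X_s)$, it follows that
$$
\varepsilon^2\mathcal E_g(n_s)\le\mathbb E\big[D(Q)\lambda^{-2}-F(Q)\rho_s^\alpha\lambda^{-\alpha d}\big].
$$
The bracket equals $-e\rho_s^{p-1}$ at $\lambda=\rho_s^{-\beta}$, read as $\lambda=\infty$ when $\rho_s=0$. Also $\mathbb E\rho_s^{p-1}=N(\nu_s)$.

Truncate the Borel function $\nu_s(\{x\})^{-\beta}$ at a large level. Then approximate it, boundedly and $\nu_s(dx)\,ds$-almost everywhere, by functions $\lambda$ as above. For any $\delta>0$ this yields a $\lambda$, independent of $g$, with
$$
\int_0^SN_g(n_s)\,ds\ge\int_0^SN(\nu_s)\,ds-\delta .
$$
For $s\ge S$, $n_s$ is a soliton at rest and $N_g(n_s)=1$.

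*The initial condition.* It remains to join $m_0$ to $n_0=m_0*Q_\varepsilon$. Use no control during the physical time interval $[0,\varepsilon^2]$. This produces the law of $X_0+\varepsilon G$, with $G$ an independent standard Gaussian.

During $[\varepsilon^2,2\varepsilon^2]$, interpolate linearly from $X_0+\varepsilon G$ to $X_0+\varepsilon Z$. Along this interpolation $\int|w|^2m=O(\varepsilon^{-2})$. Also $D(m)=O(\varepsilon^{-2})$ by convexity, because one of $G$ and $Z$ always has a coefficient at least $\varepsilon/2$. These two intervals add at most $O(1)$ to $J_g+\frac12v_g^2T$.

Afterwards, set $m_t=n_{v_g(t-2\varepsilon^2)}$. From time $\varepsilon^2$ on, the control $a=w+\nabla m/(2m)$ makes the pair admissible. Apply (2.3) on $[2\varepsilon^2,T]$. The second moments are uniformly bounded, so $R\le C+\frac d2\log(1/\varepsilon)=o(v_g)$. The upper bound follows.

### Lower bound and convergence

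Consider minimizing equilibria $m^g$. The upper bound, (B.1) and (2.4) show that $K$ is bounded and that $\liminf R/v_g\ge0$.

The superposition principle [14, Thm 8.2.1] represents a weakly continuous solution of the continuity equation with finite kinetic energy as the marginals of a random path with the same kinetic energy. So $m^g_{s/v_g}$ are the marginals of a plan of kinetic energy $K$, which we stop at time $v_gT$.

These plans are tight for locally uniform convergence. Let $X$ be a subsequential limit in law. Its marginals are the weak limits of $m^g_{s/v_g}$. Lower semicontinuity of the kinetic energy, (B.2) and Fatou's lemma bound the lower limit of (B.1) below by $\mathcal A(X)$. By the upper bound, $X$ is optimal. This proves the expansion of $\min J_g$ and item 1.

### Atoms are solitons

Each term of (B.1) must converge to its counterpart in $\mathcal A(X)$. The functions $1-N_g(m^g_{s/v_g})$ are nonnegative and satisfy the pointwise lower bound given by (B.2). Since their integrals converge, they converge in $L^1$ to $1-N(\nu_s)$. Along a further subsequence they converge almost everywhere.

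Fix such an $s$, an atom $x$ of mass $\rho$, and write $m=m^g_{s/v_g}$. The density $\tilde m=\varepsilon^dm(\varepsilon\,\cdot)$ has bounded energy $\mathcal E_1(\tilde m)=-eN_g(m)$. By (2.5), it is bounded in $L^{1+2/d}$.

Let $\ell_g\to0$ so slowly that $\ell_g/\varepsilon\to\infty$ and that the masses of $m$ in $B(x,\ell_g)$ and $B(x,2\ell_g)$ both tend to $\rho$. Take cutoffs with $\chi_1^2+\chi_2^2=1$ and $|\nabla\chi_i|\le C/\ell_g$, where $\chi_1=1$ on the smaller ball and $\chi_1=0$ outside the larger one. Put $m_i=\chi_i^2m$.

Then $D(m_1)+D(m_2)\le D(m)+C\ell_g^{-2}$. The mass of the annulus tends to zero, so Hölder's inequality for $\tilde m$ shows that its contribution to $gF(m)$ is $o(\varepsilon^{-2})$. Therefore
$$
N_g(m)\le N_g(m_1)+N_g(m_2)+o(1).
$$
Since $m_2$ converges weakly to $\nu_s-\rho\delta_x$, (B.2) gives $\liminf N_g(m_1)\ge\rho^p$. After rescaling and normalization, $m_1$ is thus a minimizing sequence for $\mathcal E_1$. The compactness recalled in Section II B gives item 2. ∎

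## Appendix C: Proof of Lemma 8

### Two masses

For $a,b>0$, put $\Delta_n=(a+b)^n-a^n-b^n$. The arithmetic–geometric mean inequality gives
$$
f_s(a+b)-f_s(a)-f_s(b)\ge\sqrt{\Delta_3\Delta_p/12}-\mathcal A_*\Delta_q ,\tag{C.1}
$$
with equality only if $s^2=\Delta_3/(12\Delta_p)$. When $a=b$, this condition reads $s=\tau(a+b)^\theta$.

Let $z=\big(\frac{a-b}{a+b}\big)^2$. For $n>1$, the binomial series gives
$$
\Delta_n=(a+b)^n\,2^{1-n}\sum_{k\ge1}\binom n{2k}(1-z^k)=(a+b)^n(1-2^{1-n})(1-z)\,\psi_n(z),
$$
where
$$
\psi_n(z)=1-\sum_{j\ge1}c_j(n)z^j,\qquad c_j(n)=-\frac1{2^{n-1}-1}\sum_{k>j}\binom n{2k}.
$$
The function $\psi_n$ is continuous and positive on $[0,1]$, and $\psi_3=1$. Letting $a/b\to0$ gives
$$
\psi_n(1)=\frac n{4(1-2^{1-n})}.
$$
The right side of (C.1) equals $\mathcal A_*\Delta_q\big(\sqrt{\psi_p}/\psi_q-1\big)$. We claim that
$$
\psi_p(z)>\psi_q(z)^2\qquad\text{for }0<z\le1 .\tag{C.2}
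$$

For $k\ge2$, the coefficient $\binom n{2k}$ is nonnegative if $1<n\le2$ and negative if $2<n<3$. Since $2<q<3$, we have $\psi_q<1$. If $p\le2$, then $\psi_p\ge1$ and (C.2) follows.

Now let $2<p<q<3$, and write $h_n=1-\psi_n$. Then (C.2) reads
$$
h_p/h_q+h_q<2 .
$$
The ratio $\binom p{2k}/\binom q{2k}$ increases with $k\ge2$, because each new factor $(i-p)/(i-q)$ exceeds one. Hence the ratio of tails $c_j(p)/c_j(q)$ increases with $j$, and
$$
h_p'h_q-h_ph_q'=\sum_{i<j}(j-i)\big(c_j(p)c_i(q)-c_i(p)c_j(q)\big)z^{i+j-1}\ge0 .
$$
So $h_p/h_q+h_q$ increases with $z$, and it suffices to check (C.2) at $z=1$.

Since $q$ is the midpoint of $p$ and $3$, and $\psi_3(1)=1$, it is enough that $n\mapsto\log\psi_n(1)$ be strictly convex on $(1,3]$. Its second derivative is
$$
-\frac1{n^2}+\frac{(\log2)^2}{4\sinh^2\big(\frac{n-1}2\log2\big)} .
$$
This is positive when $2\sinh(\frac{n-1}2\log2)-n\log2<0$. The last expression is convex on $[1,3]$, and its endpoint values $-\log2$ and $\frac32-3\log2$ are negative. This proves (C.2).

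We have shown that $f_s(a+b)\ge f_s(a)+f_s(b)$, with equality only if $a=b$ and $s=\tau(a+b)^\theta$.

We next check (b) for two masses with sum $\rho$. If $z\ge\frac14$, (C.2) and compactness bound the right side of (C.1) below by a positive multiple of $\Delta_q$. If $z<\frac14$, a small $\Delta_q$ forces $a+b$ to be small. For $s\ge s_1$ we then have
$$
\frac{s\Delta_p}{2\Delta_q}\ge c\,s_1(a+b)^{p-q}\ge\mathcal A_*+1 ,
$$
so $f_s(a+b)-f_s(a)-f_s(b)\ge\Delta_q$.

### General families

Keep finitely many of the $\rho_i$, and cut the remaining mass into $n$ equal pieces. Merge all these masses one at a time and add the inequalities for two masses. Since $f_s(r)=o(r)$ and $r^q=o(r)$ as $r\to0$, the small pieces contribute nothing as $n\to\infty$. Exhausting the family gives the inequality in (a).

The same argument gives (b). The increments $\Delta_q$ of the successive mergers are nonnegative, and their sum tends to $\Delta<\eta$. So each of them is eventually smaller than $\eta$.

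For the case of equality, note that $f_s(r)>f_s(r/3)+f_s(2r/3)\ge0$ for all $r>0$. The family therefore cannot be empty. If a member satisfies $\rho_i<\rho$, then
$$
f_s(\rho)\ge f_s(\rho_i)+f_s(\rho-\rho_i)\ge\sum_jf_s(\rho_j).
$$
Equality forces $\rho_i=\rho/2$ and $s=\tau\rho^\theta$. Since then $f_s(\rho)=2f_s(\rho/2)>0$, the family has exactly two members. ∎
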